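# Exactness of projected random walk Metropolis on matrix manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple Metropolis algorithm on an embedded manifold adds ambient Gaussian noise of size $h$, projects to the nearest point, and accepts according to the ratio of target densities. On the Stiefel manifold, where it is the main benchmark for geodesic slice sampling, this method is regarded as biased. We show that it has no bias there: it is reversible for every target, dimension and step size. We then decide its exactness on manifolds of matrices with prescribed eigenvalues or singular values, and more generally on all real flag manifolds. The method is exact either for all step sizes or for none, and we list the exact cases in terms of the root system. In the other cases the total variation bias is $O(h^3)$, while on a general compact submanifold it is $O(h^2)$. Both orders are attained.

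## 1 Introduction

Orthogonality or spectral constraints on a matrix parameter confine its posterior distribution to a compact submanifold $\mathsf M$ of a Euclidean space. One then has to sample from a measure

$$\pi(\mathrm dx)=\frac{p(x)}{\int_{\mathsf M}p\,\mathrm d\nu}\,\nu(\mathrm dx),\tag{1}$$

where $\nu$ is the Riemannian measure and $p\ge0$ has finite, positive integral.

Durmus, Gruffaz, Hasenpflug and Rudolf (2023) introduce geodesic slice sampling (GSS) for this task. Its main competitor in their experiments is a projected random walk Metropolis algorithm from Mantoux et al. (2021), which they abbreviate as RMH. Given a state $x$ and a step size $h>0$, a transition of RMH has three steps. First, a standard Gaussian vector $V$ is drawn in the ambient space. Second, the point $y\in\mathsf M$ nearest to $x+hV$ is computed. Third, $y$ is accepted with probability $1\wedge p(y)/p(x)$.

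This rule omits the Hastings factor. Durmus et al. state that the proposal density on the Stiefel manifold is not symmetric, and they weigh the speed of RMH against the resulting bias. This raises a question that does not seem to have been studied: *on which manifolds is RMH biased, and by how much?*

Our contributions are the following.

- We show that the proposal density on the Stiefel manifold is symmetric. Hence RMH with a fixed step size has no bias there.
- We classify the real flag manifolds on which RMH is exact. For real symmetric or Hermitian matrices with prescribed eigenvalues, only the Grassmann manifolds qualify. For rectangular matrices with prescribed singular values, only the Stiefel manifolds and the matrices of rank one do. In the remaining cases RMH is biased at every step size.
- We determine the order of the bias. It is $h^3$ on those remaining manifolds and $h^2$ on general compact submanifolds.

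Section 2.1 treats the Stiefel manifold, Section 2.2 states the classification, and Section 2.3 concerns the size of the bias. Related work is reviewed in Section 2.4, and Section 3 draws the consequences for matrix manifolds. Appendix A collects background on Cartan decompositions. The remaining proofs are in Appendices B and C.

### 1.1 General notation

Throughout, $\mathsf M\subset\mathbb R^N$ is a smooth compact submanifold without boundary, of dimension $d\ge1$, with the induced metric. Its tangent and normal spaces at $x$ are $T_x$ and $N_x$, and $\Pi_x$ is the orthogonal projection onto $N_x$. We write $\operatorname{proj}(z)$ for the point of $\mathsf M$ nearest to $z$. It is unique for almost every $z$. The map $\operatorname{proj}$ is smooth near $\mathsf M$, with derivative $\mathrm{Id}-\Pi_x$ at $x\in\mathsf M$.

We say that the chord between $x,y\in\mathsf M$ has *equal angles* if $|\Pi_x(y-x)|=|\Pi_y(x-y)|$. The exponential map is $\operatorname{Exp}_x$, the total variation distance is $d_{\rm tv}$, and $\wedge$ denotes the minimum.

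## 2 Methodology: Projected random walk Metropolis

### 2.1 RMH on the Stiefel manifold

The proposal $\operatorname{proj}(x+hV)$ has a density $q_h(x,\cdot)$ with respect to $\nu$, given in (2) below. Let $R_h$ be the transition kernel of RMH. We call RMH *exact at step size $h$* if $\pi$ is invariant under $R_h$ for every smooth $p>0$.

**Lemma 1.** *RMH is exact at step size $h$ if and only if $q_h(x,y)=q_h(y,x)$ for almost all $(x,y)$. In that case $R_h$ is reversible with respect to every target of the form (1).*

The proof is in Appendix B.1. Consider now the Stiefel manifold
$$\mathcal V(n,k)=\{X\in\mathbb R^{n\times k}\mid X^\top X=\mathrm{Id}_k\}.$$
Here $\operatorname{proj}(Z)$ is the factor $Y$ in the polar decomposition $Z=YS$, with $S$ symmetric positive definite. The induced metric and the canonical metric used by Durmus et al. are both $O(n)$-invariant, so their Riemannian measures are proportional.

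**Theorem 2.** *On $\mathcal V(n,k)$, the kernel $R_h$ is reversible with respect to $\pi$ for all $k\le n$, all $h>0$ and all targets (1).*

*Proof.* Lebesgue measure is invariant under left multiplication by $O(n)$, which fixes $S$ and acts transitively on $Y$. In the coordinates $(Y,S)$ it is therefore a product $\nu(\mathrm dY)\rho(\mathrm dS)$. It follows that
$$q_h(X,Y)=(2\pi h^2)^{-nk/2}\int \exp\Big(-\frac{|YS-X|^2}{2h^2}\Big)\rho(\mathrm dS).$$
Since $S$ is symmetric,
$$|YS-X|^2=k+\operatorname{tr}(S^2)-\operatorname{tr}\big(S(X^\top Y+Y^\top X)\big).$$
This is symmetric in $X$ and $Y$, and Lemma 1 applies. ∎

**Remark 3.** On a sphere, the proposal is symmetric because an isometry exchanges any two points. The maps $Z\mapsto UZW$, with $U,W$ orthogonal, do not explain Theorem 2 in this way. If such a map exchanges $X$ and $Y$, then $A=X^\top Y$ is orthogonally similar to $A^\top$. On $\mathcal V(6,3)$ we can have $A_{12}=1/2$, $A_{23}=1/4$ and all other entries zero. The orthogonal invariant $|A^\top e|$, where $e$ is a unit vector in $\ker A$, then changes from $1/2$ to $1/4$ under transposition.

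### 2.2 RMH on manifolds with prescribed spectrum

RMH is most attractive when one eigenvalue or singular value decomposition computes the projection. Cartan decompositions provide a common framework for these cases (Lewis, 2000). The terminology is recalled in Appendix A.

**Assumption 1.** Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a noncompact simple real Lie algebra, and let $\mathsf K=\exp(\operatorname{ad}\mathfrak k)$. Let $\mathfrak a\subset\mathfrak p$ be a maximal abelian subspace, with restricted root system $\Sigma\subset\mathfrak a$ and closed Weyl chamber $\mathfrak a_+$. The ambient space is $\mathfrak p$, and $\mathsf M=\mathsf K\cdot H$ for some $H\in\mathfrak a_+\setminus\{0\}$.

Such orbits are called real flag manifolds. The orbit of any $z\in\mathfrak p$ meets $\mathfrak a_+$ in exactly one point $\lambda(z)$, which we call the *spectrum* of $z$. Thus $\mathsf M=\{z\mid\lambda(z)=H\}$.

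**Example 4.**

1. For $\mathfrak g=\mathfrak{sl}_n(\mathbb R)$ or $\mathfrak{sl}_n(\mathbb C)$, the space $\mathfrak p$ consists of the traceless real symmetric or Hermitian matrices. The spectrum is the vector of ordered eigenvalues, and $\Sigma=\{e_i-e_j\mid i\ne j\}$.
2. For $\mathfrak g=\mathfrak{so}(n,k)$ with $n>k$, or $\mathfrak{su}(n,k)$ with $n\ge k$, the space $\mathfrak p$ consists of the real or complex $n\times k$ matrices. The spectrum is the vector of ordered singular values, and $\Sigma$ has type $B_k$, $C_k$ or $BC_k$.

In standard coordinates, the types $B_r$, $C_r$ and $BC_r$ consist of the roots $\pm e_i\pm e_j$, $i\neq j$, together with $\pm e_i$, with $\pm2e_i$, or with both. Our main result is the following.

**Theorem 5.** *Under Assumption 1 the following are equivalent.*

1. *RMH is exact at some step size.*
2. *RMH is exact at every step size.*
3. *$\lambda(x+\varepsilon y)=\lambda(y+\varepsilon x)$ for all $x,y\in\mathsf M$ and $\varepsilon\in\mathbb R$.*
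4. *Every chord of $\mathsf M$ has equal angles.*
5. *At least one of the following holds:*
   - *(a) the set $\{\langle\alpha,H\rangle\mid\alpha\in\Sigma\}$ contains only one positive number;*
   - *(b) $\Sigma$ has type $B_r$, $C_r$ or $BC_r$, and $H$ is a multiple of $(1,0,\dots,0)$ or of $(1,\dots,1)$.*

The proof occupies Appendices B.2 and B.3.

**Remark 6.** Case (a) describes the symmetric submanifolds of Ferus (1980), where the argument for spheres applies. The Stiefel manifolds belong to case (b).

If $\mathfrak g$ is only semisimple, then $\mathsf M$ and $q_h$ are products, and RMH is exact if and only if it is exact on each factor. By Dadok (1985), the classification therefore covers all orbits of polar representations of compact connected groups.

### 2.3 Size of the bias

For smooth $p>0$, the kernel $R_h$ has a unique invariant probability measure $\pi_h$, as shown in Appendix C.2.

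**Theorem 7.** *Let $\mathsf M$ be connected and let $h\to0$.*

1. *For every smooth $p>0$ we have $d_{\rm tv}(\pi_h,\pi)=O(h^2)$. If $\mathsf M$ is a plane curve other than a circle and $p$ is constant, then $\liminf h^{-2}d_{\rm tv}(\pi_h,\pi)>0$.*
2. *Under Assumption 1 we have $d_{\rm tv}(\pi_h,\pi)=O(h^3)$ for every smooth $p>0$. If the conditions of Theorem 5 fail, then $\liminf h^{-3}d_{\rm tv}(\pi_h,\pi)>0$ for some smooth $p>0$.*

The constants depend on $\mathsf M$ and $p$. We do not classify the exact cases among all submanifolds, but the chord condition remains necessary in the following form.

**Proposition 8.** *If RMH is exact along a sequence of step sizes tending to zero, then all sufficiently short chords have equal angles. If in addition $\mathsf M$ is a connected hypersurface, then it is a round sphere.*

Both results are proved in Appendix C.

**Remark 9.** Under Assumption 1 the bias can be removed without evaluating $q_h$. Let $z=x+hV$ and $y=\operatorname{proj}(z)$. Draw $g$ uniformly from $\{g\in\mathsf K\mid gH=x\}$, and accept $y$ with probability
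$$1\wedge\frac{p(y)}{p(x)}\exp\Big(\frac{\langle g\lambda(z),y\rangle-\langle z,x\rangle}{h^2}\Big).$$
To see that this is reversible, write $z=g'\lambda$ with $\lambda=\lambda(z)$ and $g'$ uniform among the possible choices. Then $y=g'H$. In stationarity, $(g,g',\lambda)$ has density proportional to $p(gH)\exp(-|g'\lambda-gH|^2/2h^2)$ with respect to the product of two Haar measures and a measure on $\mathfrak a_+$. The displayed rule is the Metropolis rule for the involution $g\leftrightarrow g'$, as in Tierney (1998).

### 2.4 Literature review of projection-based MCMC methods

The related work falls into three groups.

The first group builds exact samplers by other means. Zappa et al. (2018) observe that nearest-point projection brings curvature terms into detailed balance. They instead project along the normal space at the current point and check the reverse move; see also Lelièvre et al. (2019). Jauch et al. (2021) run a chain in the ambient space of the Stiefel manifold. They use the classical factorization of Lebesgue measure (Chikuse, 2003) that also enters Theorem 2. Lie et al. (2021) use a lifting of this kind on spheres. Geodesic proposals are symmetric on every complete manifold, and Jiang (2026) bounds their mixing time.

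The second group studies uncorrected walks. Schwarz et al. (2022) note that walks driven by second-order retractions are in general not reversible. They show that the stationary measures converge weakly to the normalized volume, without a rate. Their noise is tangential, whereas that of RMH is ambient. We know of no earlier classification or sharp bias bound for RMH.

The third group is geometric. Equal chord angles have been studied for hypersurfaces by Boas (1984) and for curves by Chen et al. (2006). In particular, the passage from equal angles to spheres in Proposition 8 is known. Moser and Veselov (1991) use isospectrality to study discrete dynamics on Stiefel manifolds, which is close in spirit to condition 3 of Theorem 5. For complex $\mathfrak g$, the two families in case (b) but not in case (a) also appear in the classification of flag manifolds with homogeneous geodesics by Alekseevsky and Arvanitoyeorgos (2007). Our proofs do not use these geometric results.

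## 3 Application

### 3.1 Matrix manifolds

**Corollary 10.** *Fix any $h>0$, and use the Frobenius inner product.*

1. *Let $\mathsf M$ be the set of real symmetric or Hermitian matrices with prescribed eigenvalues, not all equal. Then RMH is exact if and only if there are exactly two distinct eigenvalues.*
2. *Let $\mathsf M$ be the set of real $n\times k$ matrices with $n>k$, or complex ones with $n\ge k$, with prescribed singular values, not all zero. Then RMH is exact if and only if all singular values are equal or only one is nonzero.*

*Proof.* Apply Theorem 5 to Example 4. In part 1 we may subtract a multiple of the identity, and the trace component of the noise does not affect the projection. In part 2, condition (a) implies condition (b), because it forces $(t_1,\dots,t_k)=H$ to satisfy $t_2=0$ or $t_1=t_k$. ∎

Thus RMH is exact on Grassmann manifolds embedded as projection matrices, and biased on isospectral models of all longer flags. It is exact on partial isometries of rank $1$ or $k$, and biased at every rank in between.

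### 3.2 The comparison with geodesic slice sampling

Durmus et al. report that RMH runs two to four times faster per iteration than GSS on the Stiefel manifold. It also gives more effective samples per density evaluation in two of their three anisotropy settings. By Theorem 2 these advantages come with no bias, provided the step size is frozen after tuning. Continued adaptation needs its own justification, as for any Metropolis algorithm.

The parametrization matters. The network model of Mantoux et al. involves matrices $\Gamma\operatorname{diag}(\kappa)\Gamma^\top$ with $\Gamma\in\mathcal V(n,k)$. Perturbing and projecting $\Gamma$ is exact. Perturbing the symmetric matrix and restoring its eigenvalues is not exact once it has three distinct eigenvalues.

## References

- Alekseevsky, D. and Arvanitoyeorgos, A. (2007). Riemannian flag manifolds with homogeneous geodesics. *Trans. Amer. Math. Soc.* 359.
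- Boas, H. P. (1984). Spheres and cylinders: a local geometric characterization. *Illinois J. Math.* 28.
- Chen, B.-Y., Kim, D.-S. and Kim, Y. H. (2006). New characterizations of W-curves. *Publ. Math. Debrecen* 69.
- Chikuse, Y. (2003). *Statistics on Special Manifolds.* Springer.
- Dadok, J. (1985). Polar coordinates induced by actions of compact Lie groups. *Trans. Amer. Math. Soc.* 288.
- Durmus, A., Gruffaz, S., Hasenpflug, M. and Rudolf, D. (2023). Geodesic slice sampling on Riemannian manifolds. arXiv:2312.00417.
- Ferus, D. (1980). Symmetric submanifolds of Euclidean space. *Math. Ann.* 247.
- Helgason, S. (1984). *Groups and Geometric Analysis.* Academic Press.
- Jauch, M., Hoff, P. D. and Dunson, D. B. (2021). Monte Carlo simulation on the Stiefel manifold via polar expansion. *J. Comput. Graph. Statist.* 30.
- Jiang, M. (2026). Mixing of geodesic walk Metropolis on Riemannian manifolds. arXiv:2612.42045.
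- Knapp, A. W. (2002). *Lie Groups Beyond an Introduction*, 2nd ed. Birkhäuser.
- Lebeau, G. and Michel, L. (2010). Semi-classical analysis of a random walk on a manifold. *Ann. Probab.* 38.
- Lelièvre, T., Rousset, M. and Stoltz, G. (2019). Hybrid Monte Carlo methods for sampling probability measures on submanifolds. *Numer. Math.* 143.
- Lewis, A. S. (2000). Convex analysis on Cartan subspaces. *Nonlinear Anal.* 42.
- Lie, H. C., Rudolf, D., Sprungk, B. and Sullivan, T. J. (2021). Dimension-independent Markov chain Monte Carlo on the sphere. arXiv:2112.12185.
- Mantoux, C. et al. (2021). Understanding the variability in graph data sets through statistical modeling on the Stiefel manifold. *Entropy* 23.
- Moser, J. and Veselov, A. P. (1991). Discrete versions of some classical integrable systems and factorization of matrix polynomials. *Comm. Math. Phys.* 139.
- Schwarz, S., Herrmann, M., Sturm, A. and Wardetzky, M. (2022). Efficient random walks on Riemannian manifolds. arXiv:2202.00959.
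- Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8.
- Zappa, E., Holmes-Cerfon, M. and Goodman, J. (2018). Monte Carlo on manifolds: sampling densities and integrating functions. *Comm. Pure Appl. Math.* 71.

## A Cartan decompositions

We work under Assumption 1 and refer to Knapp (2002, Chapters II and VI) for background. Let $\theta$ be the Cartan involution and $B$ a positive multiple of the Killing form. The inner product is $\langle u,v\rangle=-B(u,\theta v)$. The operator $\operatorname{ad}Z$ is skew for $Z\in\mathfrak k$.

The root spaces $\mathfrak g_\alpha=\{E\mid[v,E]=\langle\alpha,v\rangle E\text{ for all }v\in\mathfrak a\}$ are mutually orthogonal. They satisfy $\theta\mathfrak g_\alpha=\mathfrak g_{-\alpha}$ and $[\mathfrak g_\alpha,\mathfrak g_\beta]\subset\mathfrak g_{\alpha+\beta}$. The system $\Sigma$ is irreducible, and all maximal abelian subspaces of $\mathfrak p$ are $\mathsf K$-conjugate. For $x\in\mathsf M$ we have $N_x=\{z\in\mathfrak p\mid[z,x]=0\}$, so $x\in N_x$. We write $\mathsf K_H$ for the stabilizer of $H$.

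We use the following standard facts.

**(F1)** For all $z,z'\in\mathfrak p$ we have $\langle z,z'\rangle\le\langle\lambda(z),\lambda(z')\rangle$; see Lewis (2000). Hence $\lambda$ is $1$-Lipschitz, and $gH$ is a nearest point of $\mathsf M$ to $gv$ whenever $g\in\mathsf K$ and $v\in\mathfrak a_+$.

**(F2)** If $f$ is a polynomial on $\mathfrak a$ invariant under the Weyl group, then $f\circ\lambda$ is a polynomial on $\mathfrak p$. This is Chevalley's restriction theorem; see Helgason (1984, Chapter II).

**(F3)** For $E\in\mathfrak g_\alpha$ we have $[E,\theta E]=-|E|^2\alpha$. If $\alpha,\beta$ are non-proportional roots and $\alpha+\beta\in\Sigma$, then $[\mathfrak g_\alpha,\mathfrak g_\beta]\ne0$. Indeed, for $0\ne E\in\mathfrak g_\alpha$, the map $\operatorname{ad}E:\mathfrak g_\beta\to\mathfrak g_{\alpha+\beta}$ is a raising operator between consecutive weight spaces of an $\mathfrak{sl}_2$-module. It is therefore injective or surjective.

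**(F4)** Let $\psi$ be smooth and either $\mathsf K$-invariant on $\mathfrak p$ or $\mathsf K_H$-invariant on $N_H$. Then $\nabla\psi(\mathfrak a)\subset\mathfrak a$. To see this, take $E\in\mathfrak g_\alpha$, with $\alpha\perp H$ in the second case. Invariance under the flow of $E+\theta E$ gives
$$\langle\alpha,v\rangle\langle\nabla\psi(v),E-\theta E\rangle=0,\qquad v\in\mathfrak a.$$
By continuity the second factor vanishes on all of $\mathfrak a$. These vectors $E-\theta E$ span the orthogonal complement of $\mathfrak a$ in the domain of $\psi$.

## B Validity

### B.1 The proposal density

For $y\in\mathsf M$, let $\mathsf V_y\subset y+N_y$ be the set of points whose unique nearest point is $y$. It contains a ball of $y+N_y$ around $y$ whose radius does not depend on $y$. For $\xi\in N_y$ let $J_y(\xi)=\det(\mathrm{Id}-A^y_\xi)$, where $A^y_\xi$ is the shape operator. This is the Jacobian of $(y,\xi)\mapsto y+\xi$, and it is nonnegative when $y+\xi\in\mathsf V_y$. The area formula gives

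$$q_h(x,y)=(2\pi h^2)^{-N/2}\int_{\mathsf V_y}e^{-|z-x|^2/2h^2}J_y(z-y)\,\mathrm dz.\tag{2}$$

For fixed $h$ this lies between two positive constants. Define
$$s_h(x,y)=\frac{q_h(x,y)+q_h(y,x)}2,\qquad a_h(x,y)=\frac{q_h(x,y)-q_h(y,x)}2.$$
Double integrals are taken with respect to $\nu(\mathrm dx)\nu(\mathrm dy)$. For bounded $f$ we have

$$\mathcal B(f):=\int(R_hf-f)\,p\,\mathrm d\nu=\iint\big(p(x)\wedge p(y)\big)\,a_h(x,y)\,\big(f(y)-f(x)\big),\tag{3}$$

because the contribution of $s_h$ cancels by symmetry.

*Proof of Lemma 1.* Under $\pi$, accepted moves have density proportional to $(p(x)\wedge p(y))q_h(x,y)$. So symmetry of $q_h$ gives reversibility.

Conversely, exactness means that the right side of (3) vanishes for all smooth $p>0$. By bounded convergence it also vanishes for $p=\mathbf 1_{\mathsf A\cup\mathsf B}$, where $\mathsf A,\mathsf B$ are disjoint Borel sets. Taking $f=\mathbf 1_{\mathsf B}$ gives $\iint_{\mathsf A\times\mathsf B}a_h=0$. Hence $a_h=0$ almost everywhere. ∎

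Now impose Assumption 1. Then $q_h(gx,gy)=q_h(x,y)$ for $g\in\mathsf K$. Since $|x|=|H|$ and $\mathsf V_H\subset N_H$, formula (2) becomes

$$q_h(x,H)=\Psi(\Pi_Hx),\qquad \Psi(v)=\int_{N_H}e^{\langle z,v\rangle/h^2}\mu(\mathrm dz).\tag{4}$$

Here $\mu$ is a nonzero, absolutely continuous, $\mathsf K_H$-invariant measure on $N_H$ with Gaussian tails. In particular $q_h$ is continuous, so symmetry almost everywhere means symmetry everywhere. We also have

$$|\Pi_y(x-y)|^2=|\Pi_yx|^2-2\langle x,y\rangle+|H|^2.\tag{5}$$

### B.2 The exact orbits

**Lemma 11.** *In Theorem 5, condition 3 implies conditions 2 and 4.*

*Proof.* Fix $x,y\in\mathsf M$ and choose $g_\varepsilon\in\mathsf K$ with $g_\varepsilon(y+\varepsilon x)=x+\varepsilon y$. The map $z\mapsto z-\operatorname{proj}(z)$ commutes with $\mathsf K$. Applying it to both sides gives
$$g_\varepsilon(\varepsilon\,\Pi_yx)=\varepsilon\,\Pi_xy+O(\varepsilon^2).$$
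Any limit point $g$ of $g_\varepsilon$ as $\varepsilon\to0$ thus satisfies $gy=x$ and $g\Pi_yx=\Pi_xy$. By (5) the chord has equal angles.

Moreover $\Pi_x(gx)=g\Pi_yx=\Pi_xy$. By (4), $q_h(\cdot,x)$ depends on its argument only through its image under $\Pi_x$. Hence $q_h(x,y)=q_h(gx,x)=q_h(y,x)$. ∎

**Lemma 12.** *In Theorem 5, condition 5 implies condition 3.*

*Proof.* In case (a) we use the classical reflection of a symmetric submanifold. The operator $\operatorname{ad}H$ has eigenvalues $0,\pm c$. Let $\sigma$ be $+1$ on its kernel and $-1$ on the other two eigenspaces. Then $\sigma$ is an automorphism of $\mathfrak g$ that commutes with $\theta$ and fixes $\mathfrak a$ pointwise. It normalizes $\mathsf K$, so $\lambda\circ\sigma=\lambda$.

On $\mathsf M$, the map $\sigma$ is an isometry that fixes $H$ and has derivative $-\mathrm{Id}$ there. Given $x,y\in\mathsf M$, use $\mathsf K$ to move the midpoint of a geodesic between them to $H$. Then $\sigma$ exchanges $x$ and $y$, which gives condition 3.

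In case (b), the Weyl group consists of the signed permutations of the coordinates $t_1,\dots,t_r$ on $\mathfrak a$. Let $f_1=\sum_it_i^2$, and for $2\le j\le r$ let
$$f_j=\begin{cases}\sum_i\,(t_i^2-f_1/r)^j,&H\in\mathbb R(1,\dots,1),\\[1mm] \sum_{i_1<\dots<i_j}t_{i_1}^2\cdots t_{i_j}^2,&H\in\mathbb R(1,0,\dots,0).\end{cases}$$
In both cases $f_1,\dots,f_r$ determine the numbers $t_i^2$ up to order, so they separate the points of $\mathfrak a_+$. For $j\ge2$, the polynomial $f_j$ vanishes at $H$ to order at least $j$.

Fix $x,y\in\mathsf M$. By (F2),
$$F_j(a,b)=f_j\big(\lambda(ax+by)\big)$$
is a homogeneous polynomial of degree $2j$ in $(a,b)\in\mathbb R^2$. Let $j\ge2$. Since $\lambda$ is Lipschitz, both $F_j(1,\varepsilon)$ and $F_j(\varepsilon,1)$ are $O(\varepsilon^j)$. So $F_j$ is divisible by $b^j$ and by $a^j$, and it must be a multiple of $a^jb^j$. The form $F_1$ is a multiple of $(a^2+b^2)|H|^2+2ab\langle x,y\rangle$. Every $F_j$ is therefore symmetric in $a$ and $b$, which proves condition 3. ∎

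### B.3 The biased orbits

Call two non-proportional roots $\alpha_1,\alpha_2$ an *obstructing pair* if

- $\langle\alpha_1,H\rangle>0$ and $\langle\alpha_2,H\rangle>0$;
- $\alpha_1+\alpha_2$ is a root;
- $\alpha_1-\alpha_2$ is either not a root or not orthogonal to $H$.

**Lemma 13.** *If condition 5 of Theorem 5 fails, then an obstructing pair exists.*

*Proof.* *Types $A$, $D$, $E$.* Let $I$ be the set of simple roots that are not orthogonal to $H$. Define the depth of a positive root as the sum of its coefficients on $I$. The highest root has only positive coefficients. So if all depths were at most one, $I$ would be a singleton and (a) would hold.

Choose a root of depth at least two and of minimal height. Write it as $\alpha_1+\alpha_2$ with $\alpha_1$ simple and $\alpha_2$ a positive root. By minimality both have depth one, so both pair positively with $H$. All roots have the same length, so $|\alpha_1-\alpha_2|^2=3|\alpha_1|^2$ and the pair is obstructing.

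*Types $B_r$, $C_r$, $BC_r$.* Write $H=(t_1,\dots,t_r)$ with $t_1\ge\dots\ge t_r\ge0$. Failure of (b) means that $r\ge2$, $t_2>0$ and $t_1>t_r$. For $r\ge3$, take $e_1-e_r$ and $e_2+e_r$. For $r=2$ no root is orthogonal to $H$. Take $e_1-e_2$ together with one of $e_2,2e_2$ that is a root.

*Type $F_4$.* This system contains $B_4$. After applying the Weyl group we may assume $t_1\ge\dots\ge t_4\ge0$. The pair $e_1-e_4$, $e_2+e_4$ works unless $H$ is a multiple of $e_1$ or of $(1,1,1,1)$. Both are multiples of short roots, and the short roots are conjugate. So we may assume that $H$ is a positive multiple of $e_1$, and take $\frac12(1,1,1,1)$ and $\frac12(1,-1,-1,-1)$.

*Type $G_2$.* Let $\alpha$ be the short and $\beta$ the long simple root. If $\langle\beta,H\rangle>0$, take $\beta$ and $3\alpha+\beta$. Otherwise take $\alpha$ and $2\alpha+\beta$. ∎

Fix an obstructing pair and set
$$\alpha_3=\alpha_1+\alpha_2,\qquad w=\langle\alpha_1,H\rangle\alpha_2-\langle\alpha_2,H\rangle\alpha_1.$$
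Then $w\ne0$ and $w\perp H$. By (F3) we can choose $E_i\in\mathfrak g_{\alpha_i}$ with $E_3=[E_1,E_2]\ne0$. Put $Z_i=E_i+\theta E_i\in\mathfrak k$ and $X_i=E_i-\theta E_i\in\mathfrak p$. For $\zeta\in\mathbb R^3$ define
$$Z=\sum_i\zeta_iZ_i,\qquad D=\operatorname{ad}Z,\qquad x_t=e^{tD}H,\qquad u_j=\Pi_HD^jH/j!.$$
Since $DH\in T_H$, we have $\Pi_Hx_t=H+\sum_{j\ge2}t^ju_j$.

**Lemma 14.** *For all $v\in\mathfrak a$,*
$$u_2=-\sum_i\zeta_i^2|E_i|^2\langle\alpha_i,H\rangle\,\alpha_i,\qquad \langle u_3,v\rangle=|E_3|^2\zeta_1\zeta_2\zeta_3\,\langle w,v\rangle.$$

*Proof.* For $v\in\mathfrak a$ we have

$$Dv=-\sum_i\zeta_i\langle\alpha_i,v\rangle X_i.\tag{6}$$

By (F3), $[Z_i,X_i]=2|E_i|^2\alpha_i$. For $i\ne j$, the bracket $[Z_j,X_i]$ lies in the sum of the spaces $\mathfrak g_{\pm\alpha_i\pm\alpha_j}$. Among these indices only $\pm(\alpha_1-\alpha_2)$ can be orthogonal to $H$, and then they are not roots. Hence $\Pi_H[Z_j,X_i]=0$, and the formula for $u_2$ follows.

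The form $T(u,u',u'')=B([u,u'],u'')$ is alternating. On root vectors it vanishes unless the three roots sum to zero. Among the $\pm\alpha_i$, this happens only for the triples $\pm(\alpha_1,\alpha_2,-\alpha_3)$. We have
$$T(E_1,E_2,\theta E_3)=T(\theta E_1,\theta E_2,E_3)=-|E_3|^2.$$
It follows that $T(Z_l,X_i,X_j)=0$ unless $l,i,j$ are distinct, and that
$$T(Z_3,X_1,X_2)=T(Z_2,X_1,X_3)=-T(Z_1,X_2,X_3)=-2|E_3|^2.$$
Set $m_{ij}=\langle\alpha_i,H\rangle\langle\alpha_j,v\rangle-\langle\alpha_j,H\rangle\langle\alpha_i,v\rangle$. Then $m_{12}=m_{13}=-m_{23}=\langle w,v\rangle$. Since $D$ is skew, (6) gives
$$\langle D^3H,v\rangle=-T(Z,DH,Dv)=-\sum_{i<j}\zeta_i\zeta_jm_{ij}T(Z,X_i,X_j)=6|E_3|^2\zeta_1\zeta_2\zeta_3\langle w,v\rangle.$$
Dividing by $6$ gives the formula for $u_3$. ∎

The next lemma handles every step size at once, because it uses only convexity and invariance.

**Lemma 15.** *Let $\psi$ be a smooth $\mathsf K_H$-invariant function on $N_H$ with positive definite Hessian at $H$. Then for some $\zeta$ the function $t\mapsto\psi(\Pi_Hx_t)$ is not even.*

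*Proof.* Let $m$ and $\Omega$ be the gradient and Hessian of $\psi$ at $H$. By (F4), $m\in\mathfrak a$ and $\Omega\mathfrak a\subset\mathfrak a$. Suppose that the function is even for all $\zeta$. Its coefficients of $t^3$ and $t^5$ then give
$$\langle m,u_3\rangle=0,\qquad\langle m,u_5\rangle+\langle\Omega u_2,u_3\rangle=0.$$

By Lemma 14, the first equation says that $m\perp w$. Counting dimensions, the orthogonal complement of $w$ in $\mathfrak a$ is $\mathbb RH+\{\alpha_1,\alpha_2\}^\perp$. The vector $D^5H$ is orthogonal to $H$ because $D$ is skew. It is orthogonal to the second summand because $D$ vanishes there by (6). Thus $\langle m,u_5\rangle=0$.

Since $\Omega u_2\in\mathfrak a$, the second equation now reads
$$\zeta_1\zeta_2\zeta_3\sum_i\zeta_i^2|E_i|^2\langle\alpha_i,H\rangle\langle\alpha_i,\Omega w\rangle=0\qquad\text{for all }\zeta.$$
Hence $\langle\alpha_i,\Omega w\rangle=0$ for each $i$, and so $\langle w,\Omega w\rangle=0$. This contradicts $w\ne0$. ∎

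*Proof of Theorem 5.* By Lemmas 12 and 11, condition 5 implies conditions 2, 3 and 4, and condition 3 implies conditions 2 and 4. Clearly condition 2 implies condition 1. It remains to show that conditions 1 and 4 fail when condition 5 fails.

In that case Lemma 13 provides an obstructing pair. The element $e^{-tD}\in\mathsf K$ maps $(H,x_t)$ to $(x_{-t},H)$. If $q_h$ were symmetric for some $h$, then $\log\Psi(\Pi_Hx_t)$ would be even in $t$ by (4). The Hessian of $\log\Psi$ is $h^{-4}$ times the covariance matrix of an absolutely continuous probability measure, so it is positive definite. This contradicts Lemma 15.

If all chords had equal angles, then $|\Pi_Hx_t|^2$ would be even by (5). This contradicts Lemma 15 with $\psi=|\cdot|^2$. ∎

## C The bias for small step sizes

In this appendix $h$ is small. The letters $c,C$ denote positive constants that do not depend on $h$, $x$ or $y$.

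### C.1 Expansion of the proposal density

Let $\phi$ be the standard Gaussian density on $T_x$, and let $U$ have this density. Set
$$A_5(x,y)=\tfrac14\big(|\Pi_y(x-y)|^2-|\Pi_x(y-x)|^2\big).$$

**Lemma 16.** *For all $x,y\in\mathsf M$,*

$$s_h\le Ch^{-d}e^{-|x-y|^2/16h^2},\qquad |a_h|\le Ch^3\big(1+|x-y|/h\big)^5s_h.\tag{7}$$

*If $|x-y|\le h$, then $s_h\ge ch^{-d}$. Moreover,*
$$h^{d-3}a_h\big(x,\operatorname{Exp}_x(hu)\big)\to\phi(u)\,\omega_x(u),\qquad u\in T_x,$$
*where $\omega_x$ is an odd polynomial of degree at most five, smooth in $x$. Its quintic part is $\lim_{t\to0}t^{-5}A_5(x,\operatorname{Exp}_x(tu))$.*

*Proof.* For $z\in\mathsf V_y$ we have $|z-x|\ge|z-y|$, and hence $|z-x|\ge|x-y|/2$. Therefore $|z-x|^2\ge\frac12|z-y|^2+\frac18|x-y|^2$. Since $J_y$ is a polynomial with bounded coefficients, (2) gives the first bound in (7).

Let $|x-y|\le\delta$ with $\delta$ small and fixed, and put $\eta=\Pi_y(x-y)=O(|x-y|^2)$. For $\xi\in N_y$,
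$$|y+\xi-x|^2=|x-y|^2-|\eta|^2+|\xi-\eta|^2.$$
Let $\Xi$ be standard Gaussian on $N_y$. Because $\mathsf V_y$ contains a ball of fixed radius, (2) becomes
$$q_h(x,y)=(2\pi h^2)^{-d/2}e^{-(|x-y|^2-|\eta|^2)/2h^2}\Big(\mathbb E\,J_y(\eta+h\Xi)+O(e^{-c/h^2})\Big).$$
The expectation is a polynomial in $\eta$ and $h^2$, smooth in $y$, with constant term $1$. This gives the lower bound on $s_h$, and also $h^ds_h(x,\operatorname{Exp}_x(hu))\to\phi(u)$. Taking logarithms,

$$\Lambda_h:=\frac12\log\frac{q_h(x,y)}{q_h(y,x)}=\frac{A_5(x,y)}{h^2}+A_3(x,y)+h^2A_1(x,y,h^2)+O(e^{-c/h^2}).\tag{8}$$

Here all $A_j$ are smooth and antisymmetric in $(x,y)$, and $A_3$ is the antisymmetric part of $\log J_y(\eta)$.

Clearly $A_5=O(|x-y|^4)$, $A_3=O(|x-y|^2)$ and $A_1=O(1)$. In a chart, an antisymmetric function is odd in $x-y$ for fixed $x+y$. Each order therefore improves by one, and $A_j=O(|x-y|^j)$.

Since $a_h=s_h\tanh\Lambda_h$, this proves the limit and the second bound in (7) for $|x-y|\le\delta$. For $|x-y|>\delta$ that bound follows from $|a_h|\le s_h$. ∎

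Integrating (7) gives, for $j\ge0$,

$$\int|a_h|\,|x-y|^j\,\nu(\mathrm dy)\le Ch^{3+j},\qquad\int\frac{a_h^2}{s_h}\,|x-y|^{2j}\,\nu(\mathrm dy)\le Ch^{6+2j}.\tag{9}$$

For smooth $f$ and $j\in\{0,1\}$, dominated convergence in normal coordinates gives

$$h^{-4-j}\iint a_h\,\big(f(y)-f(x)\big)\,|f(y)-f(x)|^j\to\int\mathbb E\big[\omega_x(U)\langle\nabla f,U\rangle\,|\langle\nabla f,U\rangle|^j\big]\nu(\mathrm dx).\tag{10}$$

*Proof of Proposition 8.* By (8), $h^2\Lambda_h\to A_5$ for $|x-y|\le\delta$. Lemma 1 and continuity give $A_5=0$ for $|x-y|<\delta$.

Let $\mathsf M$ be a hypersurface with unit normal $\mathbf n$. Let $\gamma$ be a unit speed geodesic, and write $\gamma''=\kappa\mathbf n$. For $x=\gamma(0)$ and $y=\gamma(t)$, Taylor expansion gives

$$\langle y-x,\mathbf n(x)\rangle=\frac{\kappa t^2}2+\frac{\kappa't^3}6+O(t^4),\qquad\langle x-y,\mathbf n(y)\rangle=\frac{\kappa t^2}2+\frac{\kappa't^3}3+O(t^4),\tag{11}$$

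with $\kappa,\kappa'$ evaluated at $0$. Thus $A_5=\kappa\kappa't^5/24+O(t^6)$, and $\kappa$ is constant along every geodesic. By the Codazzi equation the second fundamental form is parallel. The mean curvature is then constant, so $\mathsf M$ is a sphere by Alexandrov's theorem. ∎

### C.2 Upper bounds in Theorem 7

Normalize $\int p\,\mathrm d\nu=1$. Accepted moves have a transition density that lies between two positive constants. By Doeblin's theorem $\pi_h$ exists and is unique, and the invariance equation shows that it has a bounded density. Write $\pi_h=(1+v)\pi$, so that $\int v\,\mathrm d\pi=0$. Then $d_{\rm tv}(\pi_h,\pi)\le\|v\|$, where the norm is that of $L^2(\pi)$. Define
$$\mathcal E(v)=\frac12\iint\big(p(x)\wedge p(y)\big)\,s_h\,\big(v(y)-v(x)\big)^2.$$

On a compact connected manifold, the geodesic ball walk of radius $h$ has spectral gap at least $ch^2$ (Lebeau and Michel, 2010). Equivalently,
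$$h^{-d}\iint_{\operatorname{dist}(x,y)\le h}\big(f(y)-f(x)\big)^2\ge ch^2\inf_{b\in\mathbb R}\int(f-b)^2\,\mathrm d\nu .$$
With the lower bound on $s_h$ in Lemma 16, this yields

$$\mathcal E(v)\ge ch^2\|v\|^2.\tag{12}$$

Invariance gives $\int(1+v)(R_hv-v)\,\mathrm d\pi=0$. We insert
$$2v(x)\big(v(y)-v(x)\big)=v(y)^2-v(x)^2-\big(v(y)-v(x)\big)^2$$
and obtain $\mathcal E(v)=\mathcal B(v)+\frac12\mathcal B(v^2)$. By (9) and (12), $|\mathcal B(v^2)|\le Ch^3\|v\|^2\le Ch\,\mathcal E(v)$. Hence, for small $h$,

$$\mathcal E(v)\le2|\mathcal B(v)|.\tag{13}$$

The Cauchy–Schwarz inequality and (9) give $|\mathcal B(v)|\le Ch^3\mathcal E(v)^{1/2}$. By (13) and (12) we get $\|v\|\le Ch^2$, the upper bound in part 1.

On orbits, two cancellations give another power of $h$.

**Lemma 17.** *Under Assumption 1, for every $x\in\mathsf M$,*
$$\int a_h(x,y)\,\nu(\mathrm dy)=0,\qquad\int a_h(x,y)\,y\,\nu(\mathrm dy)\in N_x.$$

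*Proof.* The first integral does not depend on $x$, by invariance. Its integral over $x$ is zero, by antisymmetry.

The manifold lies on a sphere centred at the origin. So $\operatorname{proj}$ is almost everywhere the gradient of the invariant Lipschitz function $\tau(z)=\max_{y\in\mathsf M}\langle z,y\rangle$. Therefore
$$\int q_h(x,y)\,y\,\nu(\mathrm dy)=\mathbb E\operatorname{proj}(x+hV)$$
is the gradient at $x$ of the invariant function $z\mapsto\mathbb E\,\tau(z+hV)$. It lies in $N_x$.

By (4), $\int q_h(y,x)\,y\,\nu(\mathrm dy)$ is an integral over $z\in N_x$ of the vectors $\int e^{\langle z,y\rangle/h^2}y\,\nu(\mathrm dy)$. Each of these is the gradient at $z$ of an invariant function. Since $z$ and $x$ commute, they lie in a common maximal abelian subspace, which is contained in $N_x$. By (F4) the gradient lies in this subspace too. ∎

Writing $p(x)\wedge p(y)=\frac12(p(x)+p(y))-\frac12|p(x)-p(y)|$ in (3), we obtain
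$$\mathcal B(v)=-\iint v(x)\big(p(x)+p(y)\big)a_h-\frac12\iint|p(x)-p(y)|\,a_h\,\big(v(y)-v(x)\big).$$
In the first term, expand $p(y)=p(x)+\langle\nabla p(x),y-x\rangle+O(|x-y|^2)$. Lemma 17 removes the constant and linear parts, so (9) bounds this term by $Ch^5\|v\|$. By Cauchy–Schwarz and (9), the second term is at most $Ch^4\mathcal E(v)^{1/2}$ in absolute value.

Using (12), we conclude that $|\mathcal B(v)|\le Ch^4\mathcal E(v)^{1/2}$. Now (13) and (12) give $\|v\|\le Ch^3$, the upper bound in part 2. ∎

### C.3 Lower bounds in Theorem 7

Let $f$ be smooth. The function $f\circ\operatorname{proj}$ is bounded, and smooth near $\mathsf M$, so $\mathbb E f(\operatorname{proj}(x+hV))-f(x)=O(h^2)$ uniformly in $x$. The acceptance probability is $1-O(|x-y|)$. Hence $\sup|R_hf-f|\le Ch^2$. Since $R_hf-f$ has mean zero under $\pi_h$,

$$|\mathcal B(f)|\le Ch^2\,d_{\rm tv}(\pi_h,\pi).\tag{14}$$

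*Plane curves.* Let $p=1$. Here $J_y(\xi)=1-\kappa(y)\langle\xi,\mathbf n(y)\rangle$ is affine in $\xi$, so $A_1=0$. From (11) we get $A_3=-\kappa\kappa't^3/3+O(t^4)$. Thus
$$\omega_x(u)=\kappa\kappa'\Big(\frac{u^5}{24}-\frac{u^3}3\Big),\qquad\mathbb E[U\omega_x(U)]=-\frac38\kappa\kappa'.$$
By (10), $h^{-4}\mathcal B(\kappa^2)\to-\frac34\int(\kappa\kappa')^2\,\mathrm d\nu$. This is nonzero unless the curve is a circle. Now (14) completes part 1.

*Orbits.* Suppose that the conditions of Theorem 5 fail. We take $f=p$. By Lemma 17 we have $\iint a_h\,(p(y)^2-p(x)^2)=0$, so
$$\mathcal B(p)=-\frac12\iint a_h\,\big(p(y)-p(x)\big)\,|p(y)-p(x)|.$$
By (10),
$$h^{-5}\mathcal B(p)\to-\frac12\int G_x(\nabla p(x))\,\nu(\mathrm dx),\qquad G_x(\xi):=\mathbb E\big[\omega_x(U)\langle\xi,U\rangle\,|\langle\xi,U\rangle|\big].$$
In view of (14), it suffices to find $p$ for which the limit is nonzero. We do this in three steps.

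*Step 1: the quintic part of $\omega_H$ is not divisible by $|u|^2$.* Use the curves $x_t$ of Appendix B.3. For odd $j$ we have $\langle H,u_j\rangle=0$. So (5) gives
$$A_5(H,x_t)=\tfrac14\big(|\Pi_Hx_{-t}|^2-|\Pi_Hx_t|^2\big)=-\langle u_2,u_3\rangle t^5+O(t^7).$$
Since $A_5$ vanishes to order five on the diagonal, this coefficient depends only on the initial velocity $DH$. By Lemma 14, the quintic part of $\omega_H$ at $DH$ equals
$$|E_3|^2\zeta_1\zeta_2\zeta_3\sum_i\zeta_i^2|E_i|^2\langle\alpha_i,H\rangle\langle\alpha_i,w\rangle .$$
By (6), $|DH|^2=2\sum_i\zeta_i^2|E_i|^2\langle\alpha_i,H\rangle^2$, which is an irreducible polynomial in $\zeta$. Divisibility would give a number $b$ with $\langle\alpha_i,w\rangle=b\langle\alpha_i,H\rangle$ for all $i$. Then $|w|^2=b\langle w,H\rangle=0$, a contradiction.

*Step 2: $G_H$ is not identically zero.* We have $d\ge3$, since $X_1,X_2,X_3\in T_H$. By Step 1, the quintic part of $\omega_H$ has a nonzero spherical harmonic component of degree five. The parts of lower degree have no such component.

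Write $G_H$ in polar coordinates. By the Funk–Hecke and Rodrigues formulas, its component of degree five on the unit sphere is that of the quintic part, multiplied by a nonzero constant and by
$$\int_{-1}^1s|s|\,\frac{\mathrm d^5}{\mathrm ds^5}(1-s^2)^{(d+7)/2}\,\mathrm ds=4(d+7).$$
The integral is evaluated by three integrations by parts, using $(s|s|)'''=4\delta_0$. So $G_H\not\equiv0$. As $G_H$ is odd, there is $\xi\in T_H$ with $G_H(\xi)>0$.

*Step 3: construction of $p$.* Let $l(x)=\langle\xi,x\rangle$ on $\mathsf M$. Choose a smooth $\chi\ge0$, not identically zero, supported where $G_x(\nabla l)>0$. Choose a smooth $1$-periodic function $\vartheta$ with $\int_0^1\vartheta'|\vartheta'|>0$, for example a smoothed sawtooth. Set
$$p_\varepsilon=1+\varepsilon\,\chi\,\vartheta(l/\varepsilon).$$
Then $\nabla p_\varepsilon=\chi\,\vartheta'(l/\varepsilon)\nabla l+O(\varepsilon)$. We have $G_x(t\xi')=t|t|G_x(\xi')$ for all $t\in\mathbb R$ and $\xi'\in T_x$, and $\nabla l\ne0$ on the support of $\chi$. Periodic averaging therefore gives
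$$\lim_{\varepsilon\to0}\int G_x(\nabla p_\varepsilon)\,\mathrm d\nu=\Big(\int_0^1\vartheta'|\vartheta'|\Big)\int\chi^2\,G_x(\nabla l)\,\mathrm d\nu>0.$$
For a sufficiently small fixed $\varepsilon$, the density $p=p_\varepsilon$ is smooth and positive, and $h^{-5}\mathcal B(p)$ has a nonzero limit. By (14), $\liminf h^{-3}d_{\rm tv}(\pi_h,\pi)>0$. ∎
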